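\documentclass[11pt]{article}

\usepackage{amsmath,latexsym,amssymb}
\usepackage{dsfont}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\renewcommand{\baselinestretch}{1.1}
\def\R{{\mathbb R}}
\def\p{{\mathbb P}}
\def\E{{\mathbb E}}
\def\Beweis{\small}
\def\EndProof{\hfill {\scriptsize $\Box$}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ind}[1]{\mathds{1}_{\{#1\}}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{ass}[theo]{Model Assumptions}
\numberwithin{equation}{section}

\def\bX{\boldsymbol{X}}
\def\bU{\boldsymbol{U}}
\def\bZ{\boldsymbol{Z}}
\def\bz{\boldsymbol{z}}
\def\bu{\boldsymbol{u}}
\def\bx{\boldsymbol{x}}
\def\by{\boldsymbol{y}}
\def\bm{\boldsymbol{m}}
\def\bbeta{\boldsymbol{\beta}}
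\def\bpi{\boldsymbol{\pi}}
\def\bdelta{\boldsymbol{\delta}}
\def\bmu{\boldsymbol{\mu}}
\def\bzero{\boldsymbol{0}}
\def\cA{{\cal A}}
\def\cB{{\cal B}}
\def\cH{{\cal H}}
\def\cR{{\cal R}}
\def\cS{{\cal S}}
\def\cT{{\cal T}}
\def\cW{{\cal W}}

\begin{document}
\title{{\sc The Local Balance Property: The Efficiency Bound,\\ and a Rule that Attains It}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A price system has the local balance property if every price cohort exactly finances its own observed claims. This in-sample form of auto-calibration is usually enforced by isotonic recalibration or binning. W\"uthrich (2026) computed the forecast accuracy that a generalized linear model (GLM) loses when it is fitted under the single constraint of global balance. We determine the exact price of local balance, over all fitting procedures. Measured in equivalent numbers of regression parameters, every method that cuts a fitted GLM score into intervals pays at least order $n^{1/3}$ on $n$ policies. The optimal price is a finite constant, given by the spectrum of a Sturm--Liouville problem. We prove that it is a local asymptotic minimax bound, and that it is attained by projecting the maximum likelihood fit onto the locally balanced price systems. Under a low signal-to-noise ratio, balancing all price cohorts costs hardly more than balancing the total.
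\end{abstract}

\section{Introduction}
\label{sec: Introduction}
The {\it balance property} of B\"uhlmann--Gisler \cite{BG} asks that the fitted prices add up to the observed claims. Nelder--Wedderburn \cite{Nelder} showed that it comes for free for the maximum likelihood estimator (MLE) in a generalized linear model (GLM) with canonical link. For other links, Lindholm--W\"uthrich \cite{LW} compared two corrections by their asymptotic Kullback--Leibler (KL) loss. W\"uthrich \cite{W} proved that constrained MLE is at least as good as both. Its loss is that of the $q+1$ regression parameters plus an explicit constant, which one can read as the price of balance. Denuit et al.~\cite{DRW} added a fourth correction, derived from conditional mean risk sharing (CMRS).

Global balance does not prevent one part of the portfolio from financing another. For this reason Denuit et al.~\cite{DCT} asked for balance within every price cohort, which is called {\it auto-calibration} or {\it local balance}. On the learning sample it is enforced exactly by the isotonic recalibration of W\"uthrich--Ziegel \cite{WZ} and by binning methods such as that of Lindholm et al.~\cite{LLP}. The mean squared errors of isotonic regression and of optimally tuned binning are of order $n^{-2/3}$; see Zhang \cite{Zhang} and Sun et al.~\cite{SSH}. The GLM that one started from had an error of order $n^{-1}$. Is this loss the price of local balance, or only the price of these methods?

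This paper answers the question, including the constant. Theorem \ref{theo binning} shows that no choice of cut points on a fitted score can beat the rate $n^{-2/3}$. Theorem \ref{theo projection} shows that exact local balance is nevertheless compatible with the rate $n^{-1}$. A tuning-free projection of the MLE has the asymptotic loss of $q+1+\Delta$ parameters, where $\Delta<\infty$ is given in \eqref{Delta}. Our main result, Theorem \ref{theo main}, shows that no locally balanced procedure can do better. Throughout, accuracy refers to the $n$ policies on which balance is imposed.

The closest results are found in the literature on the distance to calibration of B{\l}asiok et al.~\cite{BGHN}. For binary responses, the bounds of Qiao--Zheng \cite{QZ} imply that the true probabilities lie within $\ell_1$-distance of order $\sqrt{n}$ of an in-sample calibrated vector. Wang--Yang \cite{WY} found the sharp order of the rounding error in that problem. Blanchet et al.~\cite{BWZZ} derived limit laws for a related martingale projection of a kernel-smoothed sample. These works do not treat efficient estimation under the constraint. We borrow from this literature the use of smooth test functions, which goes back to Kakade--Foster \cite{KF}, and the use of about $\sqrt{n}$ bins in \cite{QZ}. Our lower bound follows the H\'ajek--Le Cam method, and adjusting an optimal estimator to {\it linear} constraints by projection is due to Neuhaus \cite{Neuhaus}. The new steps are the linearization of the combinatorial local balance constraint and a construction of price cohorts that loses nothing against this linearization.

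The last part of the paper reads the optimal procedure as an ex-post risk sharing rule.

\section{The local balance property}
Let ${\cal D}=(Y_i,\bX_i,W_i)_{i=1}^n$ be an i.i.d.~learning sample of responses, covariates and positive case weights, with generic element $(Y,\bX,W)\sim\p$. A {\it fitting procedure} turns ${\cal D}$ into a vector of unit prices $\bpi=(\pi_1,\ldots,\pi_n)^\top$, for instance $\pi_i=\widehat{\mu}_{\cal D}(\bX_i)$ for a fitted regression function. The sets $\{i:\pi_i=x\}$ are the {\it price cohorts}.

\begin{defi}[local balance property]
A price vector $\bpi\in\R^n$ is locally balanced if
\begin{equation}\label{local balance}
\sum_{i:\,\pi_i=x}W_i\,\pi_i=\sum_{i:\,\pi_i=x}W_i\,Y_i\qquad\text{ for all $x\in\R$.}
\end{equation}
We write $\cB_n$ for the set of these vectors. A fitting procedure is locally balanced if it takes values in $\cB_n$, a.s., for every $n$.
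\end{defi}

This is the in-sample auto-calibration of W\"uthrich--Ziegel \cite{WZ}. Summing over $x$ gives global balance. The set $\cB_n$ is finite: its elements arise by partitioning the portfolio and charging in each part the weighted average of its responses.

\section{Generalized linear models and the KL loss}
We work within the exponential dispersion family (EDF) with steep cumulant function $\kappa$, canonical link $h=(\kappa')^{-1}$, variance function $V=\kappa''\circ h$ and dispersion $\varphi>0$; see W\"uthrich--Merz \cite{WM}. Given $(\bX,W)$, with $\bX\in\{1\}\times\R^q$, the response follows this EDF with weight $W$ and mean $\mu(\bX;\bbeta^+)=g^{-1}(\bX^\top\bbeta^+)$. The link $g$ is smooth with $g'>0$, and it need not be canonical. We abbreviate
\begin{equation*}
w=W/\varphi,\qquad U=\mu(\bX;\bbeta^+),\qquad \varepsilon=Y-U,\qquad e=w\,\varepsilon .
\end{equation*}
We let $\bU=(U_i)_i$ be the true prices and $\widehat{\bmu}=(\mu(\bX_i;\widehat{\bbeta}))_i$ the prices under the MLE $\widehat{\bbeta}$.

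\begin{ass}\label{assumptions}~
\begin{itemize}
\item[(A1)] $\bX$, $W$ and $1/W$ are bounded, $\E[\bX\bX^\top]$ is invertible, and $\widehat{\bbeta}$ is consistent. The true price $U$ takes values in a compact interval $I=[u_-,u_+]$ inside the open mean domain.
\item[(A2)] $U$ has distribution function $F$ and a bounded density $p$. On $(u_-,u_+)$ this density is positive and continuous, and the law of $(\bX,W)$, given $U=t$, is weakly continuous in $t$. For some $\gamma\in(0,1/2)$,
\begin{equation*}
\int_I\frac{\omega(F(t))^2}{p(t)}\,dt<\infty,\qquad\text{ where }\omega(s)=(s(1-s))^\gamma .
\end{equation*}
\item[(A3)] For a.e.~$t\in I$, the law $\nu_t$ of $e$, given $U=t$, is not concentrated on a lattice $c\,{\mathbb Z}$.
\end{itemize}
\end{ass}

These assumptions are in force throughout. The integral in (A2) is finite for some $\gamma$ whenever $p$ behaves like a power at the two end points. Thus, (A2) holds if $(X_1,\ldots,X_q)$ has a positive continuous density on a compact box, $U$ is not constant and $W$ is independent of $\bX$. Assumption (A3) holds for Gaussian, gamma, inverse Gaussian and Tweedie's compound Poisson responses. It also holds for Poisson and binomial responses if $W$ takes countably many values, because then $wt$ is irrational for a.e.~$t$.

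Given $(\bX,W)$, the residual $e$ has cumulant generating function $s\mapsto w\,[\kappa(h(U)+s)-\kappa(h(U))-sU]$. Hence, it is centered with variance $wV(U)$, and it has a uniformly bounded exponential moment. In particular, $\max_i|e_i|=O_p(\log n)$. It also follows that the law of $(Y,\bX,W)$, given $U=t$, is weakly continuous on $(u_-,u_+)$. Below, $c$ and $C$ are positive constants that may change from line to line, and ``w.h.p.'' means with probability tending to one.

For $\bz\in\R^{q+1}$, let $\p_{\bz}$ be the law of the sample under the parameter $\bbeta^++\bz/\sqrt{n}$. Statements without an index refer to $\p=\p_{\bzero}$. With the Fisher information $\cH=\E[w\bX\bX^\top/(V(U)g'(U)^2)]$, standard likelihood theory gives
\begin{eqnarray}\label{MLE expansion}
\bZ_n~:=~\sqrt{n}\,(\widehat{\bbeta}-\bbeta^+)&=&\cH^{-1}\frac{1}{\sqrt{n}}\sum_{i=1}^n\frac{e_i\,\bX_i}{V(U_i)g'(U_i)}+o_p(1),\\
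\nonumber
\log\frac{d\p_{\bz}}{d\p}&=&\bz^\top\cH\bZ_n-\frac12\,\bz^\top\cH\bz+o_p(1);
\end{eqnarray}
see van der Vaart \cite[Theorems 5.39 and 7.2]{vdV}. So $o_p(1)$ terms remain negligible under $\p_{\bz}$. Moreover, Le Cam's third lemma \cite[Theorem 6.6]{vdV} applies. If $(T_n,\bZ_n)\Rightarrow(T,\bZ)$ under $\p$, then $(T_n,\bZ_n)$ converges under $\p_{\bz}$ to the law of $(T,\bZ)$ reweighted by
\begin{equation}\label{Lambda}
\Lambda_{\bz}=\exp\left\{\bz^\top\cH\bZ-\bz^\top\cH\bz/2\right\}.
\end{equation}

The deviance loss is $L_\kappa(y,x)=\int_y^x(s-y)/V(s)\,ds$, and we set it to $+\infty$ for $x$ outside the open mean domain. Uniformly for $y$ in a neighborhood of $I$,
\begin{equation}\label{loss bounds}
L_\kappa(y,x)\ge c\left((x-y)^2\wedge1\right),\qquad
2L_\kappa(y,x)=\frac{(x-y)^2}{V(y)}\,(1+o(1))\quad\text{ as $x-y\to0$.}
\end{equation}
The {\it loss} of $\bpi$ is twice the KL divergence summed over the portfolio. Together with its {\it asymptotic risk}, it is given by
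\begin{equation*}
D_n(\bpi;\bz)=2\sum_{i=1}^nw_i\,L_\kappa\left(\mu(\bX_i;\bbeta^++\bz/\sqrt{n}),\pi_i\right),\qquad
\cR(\bpi;\bz)=\sup_{R>0}\,\limsup_{n\to\infty}\,\E_{\bz}\left[D_n(\bpi;\bz)\wedge R\right].
\end{equation*}
The loss equals the expected excess deviance on next year's claims if the same policies are renewed at the prices $\bpi$. We do not average over a new covariate instead, because that average ignores the $n$ points at which \eqref{local balance} is imposed. For GLM prices whose parameter estimate is asymptotically normal with covariance matrix $\Sigma$, we get $\cR(\bpi;\bzero)=\tr(\cH\Sigma)$ from \eqref{loss bounds}. This is the criterion of \cite{LW,W}. The MLE has risk $q+1$, so risk is measured in numbers of parameters.

\section{Rectifying the local balance property}
We study two ways of turning the MLE into a locally balanced procedure:
\begin{itemize}
\item Cutting a score into intervals, as in binning and isotonic recalibration
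\item Projecting onto $\cB_n$, without prescribing the shape of the cohorts
\end{itemize}

\subsection{Binning and isotonic recalibration}
Let $\Pi_n$ be a set of orderings of the $n$ policies that depends only on $(\bX_i,W_i)_{i=1}^n$. Let $\cB_n(\Pi_n)$ consist of those $\bpi\in\cB_n$ whose cohorts are intervals in one of these orderings. The linear scores $\bX^\top\bbeta$, $\bbeta\in\R^{q+1}$, induce $O(n^{2q})$ orderings, with ties broken by the index. So the next theorem covers isotonic recalibration and binning of any GLM, even one fitted on the same data, and even if the cut points are selected with knowledge of the true model.

\begin{theo}\label{theo binning}
Assume $\log|\Pi_n|=o_p(n^{1/3})$. There is $c>0$ such that, w.h.p.,
\begin{equation*}
D_n(\bpi;\bzero)~\ge~c\,n^{1/3}\qquad\text{ for all $\bpi\in\cB_n(\Pi_n)$.}
\end{equation*}
\end{theo}

{\Beweis
{\bf Proof of Theorem \ref{theo binning}.}
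By \eqref{loss bounds}, it suffices to bound
\begin{equation}\label{En}
{\cal E}_n(\bpi)=\sum_{i=1}^n(\pi_i-U_i)^2\wedge1
\end{equation}
from below. Set $k=\lceil n^{2/3}\rceil$. The density $p$ is bounded, and the empirical distribution function of the $U_i$ is within $O_p(n^{-1/2})$ of $F$. So, w.h.p., no interval of length $ck/n$ contains more than $k/2$ of the $U_i$. On this event, any $k$ policies with a common price contribute at least $(k/2)(ck/2n)^2\ge c^2/8$ to \eqref{En}.

Condition on $(\bX_i,W_i)_i$ and fix an ordering. Form $\lfloor n/3k\rfloor$ disjoint windows, each consisting of three consecutive blocks of $k$ policies. Call a window {\it adverse} if all initial partial sums of the $e_i$ in its two outer blocks are at most $C\sqrt{k}$ in absolute value, and the sum over its middle block is at least $(3C+1)\sqrt{k}$. Take $C$ large. By Kolmogorov's inequality and the Berry--Esseen theorem, each window is adverse with probability at least some $p_0>0$, for large $n$. The windows are independent. By Hoeffding's inequality and a union bound, w.h.p.~a fraction $p_0/2$ of the windows is adverse in every ordering of $\Pi_n$.

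Take $\bpi\in\cB_n(\Pi_n)$ and an adverse window of its ordering. If an outer block lies within one cohort, the window contributes a positive constant to \eqref{En}. Otherwise, both outer blocks contain a cohort boundary. The policies between these two boundaries form a union of cohorts, so over these policies $\sum w_i(\pi_i-U_i)=\sum e_i\ge\sqrt{k}$. Then either some $|\pi_i-U_i|$ exceeds 1, or the Cauchy--Schwarz inequality again gives a contribution of at least a positive constant. Summing over the adverse windows completes the proof.
\EndProof}

\subsection{Projection onto the locally balanced prices}
We propose the locally balanced price vector that is closest to the MLE in Pearson's distance,
\begin{equation}\label{projection}
\bpi^{\rm lb}\,\in\,\argmin_{\bpi\in\cB_n}~\sum_{i=1}^nW_i\,\frac{(\pi_i-\widehat{\mu}_i)^2}{V(\widehat{\mu}_i)}.
\end{equation}
It involves no tuning parameter, and it requires neither $\varphi$ nor the law of $(\bX,W)$. To describe its behavior, we define for functions $f$ on $I$
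\begin{equation*}
N(f)=\E\left[wV(U)f(U)^2\right],\qquad
Q(f)=N(f)+\E\left[V(U)^2f'(U)^2\right],\qquad
\bm(f)=\E\left[\frac{w\,f(U)}{g'(U)}\,\bX\right].
\end{equation*}
We write $Q(\cdot,\cdot)$ for the bilinear form of $Q$. The constant function gives the quantities $\tau^2=N(1)$ and $a=\bm(1)^\top\cH^{-1}\bm(1)$ of \cite{W}. We also set $M(t)=\E[wV(U)\ind{U\le t}]$.

Let $\cS$ be the space of locally absolutely continuous $f$ on $(u_-,u_+)$ with $Q(f)<\infty$. This is a Hilbert space under $Q$, since the weights are bounded below on compact subintervals. The {\it test functions} $\cT$ are the smooth functions on $\R$ whose derivative has compact support in $(u_-,u_+)$.

\begin{lemma}\label{lemma spectrum}
$\cT$ is dense in $\cS$. There is a $Q$-orthogonal basis $(f_k)_{k\ge0}$ of $\cS$ that is orthonormal for $N$, with $f_0=1/\tau$. Writing $Q(f_k)=1+\lambda_k$, we have $\lambda_0=0$ and
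\begin{equation}\label{Theta}
\sum_{k\ge1}\frac{1}{\lambda_k}~=~\Theta~:=~\int_I\frac{M(t)\,(\tau^2-M(t))}{\tau^2\,V(t)^2\,p(t)}\,dt~<~\infty .
\end{equation}
\end{lemma}

{\Beweis
{\bf Proof of Lemma \ref{lemma spectrum}.}
To approximate $f\in\cS$, first truncate its values, and then make it constant outside a compact subinterval. Both steps converge in $Q$ by dominated convergence. Finally, mollify its derivative. This proves density.

The orthogonal complement of the constants is $\cS_0=\{f\in\cS:\int f\,dM=0\}$. For $f\in\cS_0\cap\cT$,
\begin{equation*}
f(x)=\int_I\left(\ind{t<x}-1+M(t)/\tau^2\right)f'(t)\,dt .
\end{equation*}
The square of the kernel has $dM(x)$-integral $M(t)(\tau^2-M(t))/\tau^2$. So $f'\mapsto f$ is an operator from $L^2(V^2p\,dt)$ to $L^2(dM)$ with squared Hilbert--Schmidt norm $\Theta$. This is finite by (A2), because $M\le CF$ and $\tau^2-M\le C(1-F)$. By density, $Q-N$ is equivalent to $Q$ on $\cS_0$, and the embedding of $(\cS_0,Q-N)$ into $L^2(dM)$ is injective with squared Hilbert--Schmidt norm $\Theta$. Its singular value decomposition gives $(f_k)_{k\ge1}$, with singular values $\lambda_k^{-1/2}$.
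\EndProof}

\medskip

The $\lambda_k$ are the eigenvalues of the Sturm--Liouville problem $-(V^2pf')'=\lambda M'f$ with natural boundary conditions. The integral $\Theta$ is a weighted version of the functional $\int F(1-F)/p$ that governs empirical quadratic transport on the line; see Bobkov--Ledoux \cite{BL}. We define the {\it price of local balance} by
\begin{equation}\label{Delta}
\Delta~=~\sum_{k\ge0}\frac{1-a_k}{1+\lambda_k},\qquad\text{ with }\quad a_k=\bm(f_k)^\top\cH^{-1}\bm(f_k).
\end{equation}

Next, we introduce the Gaussian limit objects. Set
\begin{equation*}
b_n(t)=\frac{1}{\sqrt{n}}\sum_{i=1}^ne_i\ind{U_i\le t},\qquad
G_n(f)=\frac{1}{\sqrt{n}}\sum_{i=1}^ne_if(U_i).
\end{equation*}
By \eqref{MLE expansion} and Donsker's theorem \cite[Theorem 19.5]{vdV}, $(b_n,\bZ_n)\Rightarrow(b,\bZ)$ in the supremum norm. The limit is centered Gaussian, $b$ is a Brownian motion in the time scale $M(t)$, and $\bZ\sim{\cal N}(\bzero,\cH^{-1})$. For $f\in\cT$, the limit of $G_n(f)$ is
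\begin{equation}\label{G}
G(f)=f(u_+)\,b(u_+)-\int_If'(t)\,b(t)\,dt .
\end{equation}
It has variance $N(f)$, and its covariance with $\bZ$ is $\cH^{-1}\bm(f)$. Therefore, the process $G^\circ(f)=G(f)-\bm(f)^\top\bZ$ is independent of $\bZ$, with variance $N(f)-\bm(f)^\top\cH^{-1}\bm(f)$. This non-negative quadratic form has trace $\Delta$ on $\cS$, as one sees in the orthonormal basis $f_k/\sqrt{1+\lambda_k}$. In particular, $0\le a_k\le1$ and $\Delta<\infty$.

Fix a $Q$-orthonormal basis $(\phi_k)_{k\ge1}$ of $\cS$ consisting of test functions, and set
\begin{equation}\label{f star}
\xi_k=G^\circ(\phi_k),\qquad f^*=\sum_{k\ge1}\xi_k\,\phi_k,\qquad\text{ so that }\quad
\E[Q(f^*)]=\sum_{k\ge1}\E[\xi_k^2]=\Delta .
\end{equation}
Thus, $f^*$ is a centered Gaussian element of $\cS$, independent of $\bZ$. For each $f\in\cT$ we have $Q(f^*,f)=G^\circ(f)$, a.s.

\begin{theo}\label{theo projection}
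For every $\bz\in\R^{q+1}$ we have, under $\p_{\bz}$, that $\max_i|\pi_i^{\rm lb}-U_i|\to0$ in probability and
\begin{equation*}
D_n(\bpi^{\rm lb};\bz)~\Longrightarrow~\bZ^\top\cH\bZ+2\,\bZ^\top\bm(f^*)+Q(f^*)\qquad\text{ for $n\to\infty$.}
\end{equation*}
The limit has mean $q+1+\Delta$.
\end{theo}

The mechanism is as follows. The cumulative imbalance below a price level $t$ is $\sqrt{n}\,b_n(t)$. Suppose that we move each price by about $n^{-1/2}$, in proportion to the policy's own residual. Then about $\sqrt{n}$ policies cross the level $t$, those with positive residuals in one direction and those with negative residuals in the other. This carries a claim amount of order $\sqrt{n}$ across $t$, which is enough to cancel the imbalance. The total squared displacement stays bounded. The remaining difficulty is to form exactly balanced cohorts at negligible extra cost.

\subsection{Construction of the price cohorts}
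This subsection proves Theorem \ref{theo projection}. For vectors $\bx,\by\in\R^n$, and for square integrable functions $\psi,\widetilde{\psi}$ of $(Y,\bX,W)$, we use the scalar products
\begin{equation*}
\langle\bx,\by\rangle_n=\sum_{i=1}^n\frac{w_i\,x_iy_i}{V(U_i)},\qquad
\langle\psi,\widetilde{\psi}\rangle=\E\left[\frac{w\,\psi\,\widetilde{\psi}}{V(U)}\right],
\end{equation*}
with norms $\|\cdot\|_n$ and $\|\cdot\|$. Distances to $\cB_n$ refer to $\|\cdot\|_n$. Let $\psi_i=\psi(Y_i,\bX_i,W_i)$ and $\psi^{(n)}=(\psi_i/\sqrt{n})_{i=1}^n$. By the law of large numbers, $\langle\psi^{(n)},\widetilde{\psi}^{(n)}\rangle_n\to\langle\psi,\widetilde{\psi}\rangle$. The two relevant families are
\begin{equation*}
\psi_{\bz}=\bz^\top\bX/g'(U)\qquad\text{ and }\qquad\cA f=V(U)\left(f(U)-f'(U)\,\varepsilon\right).
\end{equation*}
Conditioning on $(\bX,W)$ gives
\begin{equation}\label{isometry}
\|\psi_{\bz}\|^2=\bz^\top\cH\bz,\qquad\|\cA f\|^2=Q(f),\qquad\langle\cA f,\psi_{\bz}\rangle=\bz^\top\bm(f).
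\end{equation}
Random arguments $\bz$ or $f$ are held fixed in these expectations. A Taylor expansion gives
\begin{equation}\label{MLE linear}
\|\widehat{\bmu}-\bU-\psi_{\bZ_n}^{(n)}\|_n=o_p(1).
\end{equation}

The first lemma linearizes the local balance constraint.

\begin{lemma}\label{lemma linear}
Let $\bpi$ be a locally balanced procedure with ${\cal E}_n(\bpi)=O_p(1)$, see \eqref{En}. Set $\delta_i=\pi_i-U_i$ if $|\pi_i-U_i|\le n^{-1/8}$, and $\delta_i=0$ otherwise. Then, for every $f\in\cT$,
\begin{equation*}
\langle\bdelta,(\cA f)^{(n)}\rangle_n=G_n(f)+o_p(1).
\end{equation*}
If $\|\bpi-\bU\|_n=O_p(1)$, the same holds with $\bpi-\bU$ in place of $\bdelta$.
\end{lemma}

{\Beweis
{\bf Proof of Lemma \ref{lemma linear}.}
By \eqref{local balance}, $\sum_iw_if(\pi_i)(Y_i-\pi_i)=0$. For all $x\in\R$,
\begin{equation*}
\left|f(U_i+x)(\varepsilon_i-x)-f(U_i)\,\varepsilon_i+x\left(f(U_i)-f'(U_i)\,\varepsilon_i\right)\right|~\le~Cx^2(1+|\varepsilon_i|).
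\end{equation*}
Take $x=\pi_i-U_i$, multiply by $w_i/\sqrt{n}$ and sum. If $\|\bpi-\bU\|_n=O_p(1)$, the remainder is $O_p(n^{-1/2}\log n)$, which proves the second claim. For the first claim, do this only for the indices with $|\pi_i-U_i|\le n^{-1/8}$. There are at most $n^{1/4}{\cal E}_n(\bpi)$ other indices. Their terms $w_if(\pi_i)(Y_i-\pi_i)$ and $e_if(U_i)$ are uniformly $O_p(\log n)$, because $\pi_i$ is an average of responses. So they contribute $o_p(\sqrt{n})$.
\EndProof}

\medskip

We now work towards a converse. Call $\psi=v(\bX)+\chi(U)\,\varepsilon$ {\it admissible} if $v$ and $\chi$ are continuous and both vanish when $U$ lies outside some compact interval $I_0\subset(u_-,u_+)$. It defines the provisional prices $\bu=\bU+\psi^{(n)}$. Choose a compact interval $I_1\subset(u_-,u_+)$ that contains $I_0$ in its interior. Since $\max_i|\psi_i|=O_p(\log n)$, we have, w.h.p.,
\begin{equation}\label{localized}
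u_i\neq U_i\quad\Longrightarrow\quad u_i,U_i\in I_1 .
\end{equation}

\begin{lemma}\label{lemma flux}
Let $\psi$ be admissible, and let $\Phi$ be continuous with $|\Phi(x)|\le C(1+|x|)$. Then $\Gamma(t)=p(t)\,\E[\Phi(e)\,\psi\,|\,U=t]$ is continuous and vanishes outside $I_0$. For any $O(\sqrt{n})$ deterministic points $t_j\in I$,
\begin{equation*}
\max_j\left|\frac{1}{\sqrt{n}}\sum_{i=1}^n\Phi(e_i)\left(\ind{u_i\le t_j}-\ind{U_i\le t_j}\right)+\Gamma(t_j)\right|=o_p(1).
\end{equation*}
\end{lemma}

{\Beweis
{\bf Proof of Lemma \ref{lemma flux}.}
Continuity of $\Gamma$ follows from weak continuity and uniform integrability. By \eqref{localized}, only points $t\in I_1$ matter. Set $\zeta(t)=\Phi(e)(\ind{U+\psi/\sqrt{n}\le t}-\ind{U\le t})$. Substituting $U=t+x/\sqrt{n}$ gives
\begin{equation*}
\sqrt{n}\,\E[\zeta(t)]=\int p\left(t+\tfrac{x}{\sqrt{n}}\right)\E\left[\left.\Phi(e)\left(\ind{x\le-\psi}-\ind{x\le0}\right)\right|U=t+\tfrac{x}{\sqrt{n}}\right]dx .
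\end{equation*}
The difference of the indicators vanishes unless $|\psi|\ge|x|$, so the integrand is bounded by $C/(1+x^2)$. Let $t=t_n\to t_\infty$ in $I_1$. By weak continuity, the integrand converges for every $x$ such that $-x$ is not an atom of $\psi$, given $U=t_\infty$. Since $\int(\ind{x\le-\psi}-\ind{x\le0})\,dx=-\psi$, the integral tends to $-\Gamma(t_\infty)$. Hence, $\sqrt{n}\,\E[\zeta(t)]\to-\Gamma(t)$ uniformly on $I_1$.

The same substitution bounds $\E[\zeta(t)^2]$ and $\E[\zeta(t)^4]$ by $C/\sqrt{n}$. The centered sum of $n$ independent copies of $\zeta(t)$ therefore has fourth moment at most $Cn$. Its absolute value exceeds $\epsilon\sqrt{n}$ with probability at most $C/(\epsilon^4n)$. A union bound over the $t_j$ completes the proof.
\EndProof}

\medskip

We measure cumulative imbalances in the norm
\begin{equation*}
|x|_\omega=|x(u_+)|+\sup_{u_-<t<u_+}\frac{|x(t)-F(t)\,x(u_+)|}{\omega(F(t))}.
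\end{equation*}
Let $\cW$ be the space of continuous $x$ on $I$ for which this ratio tends to zero at both end points. It is separable. The imbalance removed by an admissible $\psi$ will turn out to be
\begin{equation*}
c_\psi(t)=\E\left[w\,v(\bX)\ind{U\le t}\right]+p(t)V(t)\chi(t).
\end{equation*}
This function vanishes near $u_-$ and is constant near $u_+$, so $c_\psi\in\cW$. The next proposition is the core of the argument.

\begin{prop}\label{prop rounding}
There is a constant $C_0$, depending only on the model, such that for every admissible $\psi$ and every $\eta>0$
\begin{equation*}
\p\left(|b_n-c_\psi|_\omega\le\eta~\text{ and }~\dist(\bU+\psi^{(n)},\cB_n)>C_0\,\eta\right)~\longrightarrow~0 .
\end{equation*}
\end{prop}

{\Beweis
{\bf Proof of Proposition \ref{prop rounding}.}
In this proof, constants depend only on the model, whereas $o_p$ terms may depend on $\psi$ and $\eta$. Let $r_i=w_i(Y_i-u_i)=e_i-w_i\psi_i/\sqrt{n}$, so that $\max_i|r_i-e_i|=o_p(1)$.

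Given $(\bX,W)$, the residual $e$ is centered, with variance bounded below and fourth moment bounded above. So the conditional means of its positive and negative parts are bounded below. Hence, there are $0<c_1\le1/2$ and $C_1$ such that, for both signs,
\begin{equation}\label{two sided}
\p\left(\left.2c_1\le\pm e\le C_1/2\,\right|\bX,W\right)\ge2c_1 .
\end{equation}

{\it Step 1: the grid.} Set $\theta=32\eta/c_1^2$. For large $n$, choose $0=s_0<\ldots<s_J=1$ such that $1/\omega$ has the same integral over every cell $(s_{j-1},s_j]$, with a value in $[\theta/(2\sqrt{n}),\theta/\sqrt{n}]$. Then $J=O(\sqrt{n})$. Put $t_j=F^{-1}(s_j)$, with $t_0=u_-$, and $k_j=n(s_j-s_{j-1})$. Let $\omega_j$ be the supremum of $\omega$ on cell $j$.

On each cell, the concave function $s(1-s)$ dominates the tent function that has the same peak. So, for $l=1,2$, the average of $\omega^{-l}$ over cell $j$ lies between $\omega_j^{-l}$ and $\omega_j^{-l}/(1-l\gamma)$. This gives
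\begin{equation}\label{grid}
\frac{\theta\sqrt{n}\,\omega_j}{4}\le k_j\le\theta\sqrt{n}\,\omega_j,\qquad\qquad
c\,\theta^2\le k_j\int_{s_{j-1}}^{s_j}\frac{ds}{\omega(s)^2}\le C\theta^2 .
\end{equation}
Since $\omega_j\ge(k_j/4n)^\gamma$, it follows that $\min_jk_j$ grows at least like a positive power of $n$. Apply the Cauchy--Schwarz inequality with weight $\omega$ to $t_j-t_{j-1}=\int_{s_{j-1}}^{s_j}ds/p(F^{-1}(s))$. With \eqref{grid} and (A2), this yields
\begin{equation}\label{spread}
\sum_{j=1}^Jk_j\,(t_j-t_{j-1})^2~\le~C\theta^2\int_I\frac{\omega(F(t))^2}{p(t)}\,dt~\le~C\eta^2 .
\end{equation}

{\it Step 2: the bins.} By \eqref{localized}, the bins $A_j=\{i:t_{j-1}<u_i\le t_j\}$ partition the portfolio, w.h.p. For every bounded continuous $\Phi$,
\begin{equation}\label{bin law}
\max_j\Big|\frac{1}{k_j}\sum_{i\in A_j}\Phi(e_i)-\E\left[\left.\Phi(e)\,\right|t_{j-1}<U\le t_j\right]\Big|=o_p(1).
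\end{equation}
For bins formed with $U_i$ in place of $u_i$, this follows from Bernstein's inequality and a union bound. Passing to $u_i$ only affects bins that meet $I_1$. For these, $k_j$ is of exact order $\sqrt{n}$ and $t_j-t_{j-1}\to0$ uniformly. By Lemma \ref{lemma flux}, their sums change by $\sqrt{n}\,(\Gamma(t_{j-1})-\Gamma(t_j))+o_p(\sqrt{n})=o_p(\sqrt{n})$, uniformly in $j$. This proves \eqref{bin law}.

By \eqref{two sided} and \eqref{bin law}, the following holds w.h.p.~for all $j$. We have $k_j/2\le|A_j|\le2k_j$, and for each sign at least $c_1k_j$ members of $A_j$ satisfy $c_1\le\pm r_i\le C_1$.

{\it Step 3: subset sums.} Set $\rho_0=0$ and
\begin{equation*}
\rho_j=\sup_{|T|\le c_1^2k_j/4}~\min_{S\subset A_j,\;|S|\le k_j/4}~\Big|\sum_{i\in S}r_i-T\Big| .
\end{equation*}
Given $T$, select members whose $r_i$ has the sign of $T$ and $|r_i|\in[c_1,C_1]$, one at a time, and stop when the next one would overshoot $T$. This greedy selection uses at most $c_1k_j/4\le k_j/8$ members, so it does not run out of candidates. Hence, $\max_j\rho_j\le C_1$, w.h.p.

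Let $j(s)$ be the cell containing $s\in(0,1)$. We claim that $\rho_{j(s)}$ and $\rho_{j(s)-1}$ tend to zero in probability for a.e.~$s$. Let $t=F^{-1}(s)$ satisfy (A3). The support of $\nu_t$ contains points of both signs, so the closed additive semigroup that it generates is a group. By (A3) this group is $\R$. Thus, for $\epsilon>0$ there are support points $x_1,\ldots,x_L$, with repetitions allowed, whose subset sums come within $\epsilon$ of every point of $[-C_1,C_1]$. By \eqref{bin law} and weak continuity, each of the two bins contains, w.h.p., $L$ distinct members whose residuals are within $\epsilon/L$ of $x_1,\ldots,x_L$. Set these aside, run the greedy selection on the other members, and finish with a subset of the $L$ reserved ones. This uses at most $k_j/8+L\le k_j/4$ members and leaves an error of at most $2\epsilon$. The claim follows.

Since $\omega^{-2}$ is integrable, \eqref{grid} and dominated convergence, applied to $\E[(\rho_j\wedge C_1)^2]$, give
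\begin{equation}\label{rounding error}
\sum_{j=1}^J\frac{\rho_j^2+\rho_{j-1}^2}{k_j}~\le~\frac{C}{\theta^2}\int_0^1\frac{\rho_{j(s)}^2+\rho_{j(s)-1}^2}{\omega(s)^2}\,ds~=~o_p(1).
\end{equation}

{\it Step 4: the remaining imbalance.} Consider
\begin{equation*}
B(t)=\frac{1}{\sqrt{n}}\sum_{i=1}^nr_i\ind{u_i\le t}
=\frac{1}{\sqrt{n}}\sum_{i=1}^ne_i\ind{u_i\le t}-\frac1n\sum_{i=1}^nw_i\psi_i\ind{u_i\le t}.
\end{equation*}
For the first term we use Lemma \ref{lemma flux} with $\Phi(x)=x$, for which $\Gamma=pV\chi$. The last average converges uniformly to $\E[w\,v(\bX)\ind{U\le t}]$, by the Glivenko--Cantelli theorem, continuity of $F$ and $\max_i|u_i-U_i|=o_p(1)$. So the difference $B-(b_n-c_\psi)$ is $o_p(1)$, uniformly over the grid. By \eqref{localized}, this difference vanishes to the left of $I_1$ and is constant to the right of $I_1$. It is therefore also $o_p(1)$ in the norm $|\cdot|_\omega$ restricted to the grid. On the event $|b_n-c_\psi|_\omega\le\eta$, we obtain, w.h.p., that $|B(u_+)|\le2\eta$ and that
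\begin{equation*}
T_j=\sqrt{n}\left(B(t_j)-s_jB(u_+)\right)\qquad\text{ satisfies }\qquad|T_j|\le2\eta\sqrt{n}\,\omega_j\le c_1^2k_j/4 .
\end{equation*}
Note that $T_0=T_J=0$.

{\it Step 5: the cohorts.} For $1\le j<J$, choose $S_j\subset A_j$ with $|S_j|\le k_j/4$ and $|\sum_{i\in S_j}r_i-T_j|\le\rho_j$. Let $S_0=S_J=\emptyset$. Each bin passes $S_j$ on to the next one, which gives the partition $\widetilde{A}_j=(A_j\setminus S_j)\cup S_{j-1}$ with $|\widetilde{A}_j|\ge k_j/4$. Since $\sum_{i\in A_j}r_i=T_j-T_{j-1}+k_jB(u_+)/\sqrt{n}$, we have
\begin{equation*}
\Big|\sum_{i\in\widetilde{A}_j}r_i\Big|~\le~\frac{2\eta\,k_j}{\sqrt{n}}+\rho_j+\rho_{j-1}.
\end{equation*}
Let $\bpi\in\cB_n$ charge on each $\widetilde{A}_j$ the weighted average of its responses, and let $\bar{u}_j$ be the weighted average of the $u_i$ on $\widetilde{A}_j$. Then
\begin{equation*}
\sum_{i\in\widetilde{A}_j}w_i(\pi_i-u_i)^2=\sum_{i\in\widetilde{A}_j}w_i(u_i-\bar{u}_j)^2+\Big(\sum_{i\in\widetilde{A}_j}r_i\Big)^2\Big/\sum_{i\in\widetilde{A}_j}w_i .
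\end{equation*}
The first sum on the right only increases if $\bar{u}_j$ is replaced by $t_{j-1}$, and $|u_i-t_{j-1}|$ is at most the length of the original bin of policy $i$. Summing over $j$, and using \eqref{spread}, \eqref{rounding error} and $\sum_jk_j=n$, gives $\|\bpi-\bu\|_n^2\le C\eta^2+o_p(1)$.
\EndProof}

\medskip

It remains to find a cheap $\psi$ that removes a given Brownian imbalance.

\begin{lemma}\label{lemma choice}
Almost surely, $b\in\cW$, and for every $\eta>0$ there is an admissible $\psi$ with
\begin{equation*}
|b-c_\psi|_\omega<\eta\qquad\text{ and }\qquad\|\psi-\psi_{\bZ}\|<Q(f^*)^{1/2}+\eta .
\end{equation*}
Moreover, for fixed $x_1,\ldots,x_L\in\cW$, we have $((|b_n-x_l|_\omega)_{l\le L},\bZ_n)\Rightarrow((|b-x_l|_\omega)_{l\le L},\bZ)$.
\end{lemma}

{\Beweis
{\bf Proof of Lemma \ref{lemma choice}.}
Given $(\bX_i,W_i)_i$, the process $b_n$ is a martingale in $t$, and $\E[b_n(t)^2]=M(t)\le CF(t)$. Doob's inequality on the sets $\{2^{-l-1}<F\le2^{-l}\}$ gives
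\begin{equation*}
\p\Big(\sup_{0<F(t)\le2^{-l_0}}|b_n(t)|/F(t)^\gamma>\epsilon\Big)~\le~\frac{C}{\epsilon^2}\sum_{l\ge l_0}2^{-l(1-2\gamma)} .
\end{equation*}
The analogous bound holds for $b_n(u_+)-b_n(t)$ at the right end point, and both bounds hold for $b$. So $b\in\cW$, a.s., and small neighborhoods of the end points are negligible in $|\cdot|_\omega$, uniformly in $n$. The last claim then follows from the continuous mapping theorem.

Set $v^*=\psi_{\bZ}+V(U)f^*(U)$ and $\chi^*=-V(f^*)'$, so that $v^*+\chi^*(U)\,\varepsilon=\psi_{\bZ}+\cA f^*$. For $v\in L^2$, write $y_v(t)=\E[w\,v\ind{U\le t}]$. For $f\in\cT$ we have, a.s.,
\begin{eqnarray*}
G(f)~=~\bm(f)^\top\bZ+Q(f^*,f)&=&\E\left[w\,v^*f(U)\right]-\int_Ip\,V\chi^*f'\,dt\\
&=&f(u_+)\,y_{v^*}(u_+)-\int_If'\left(y_{v^*}+pV\chi^*\right)dt .
\end{eqnarray*}
Compare this with \eqref{G} for $f=1$, and for countably many $f\in\cT$ whose derivatives are dense in $L^2$ on each compact subinterval with rational end points. We obtain, a.s.,
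\begin{equation*}
b(u_+)=y_{v^*}(u_+)\qquad\text{ and }\qquad pV\chi^*=b-y_{v^*}\quad\text{ a.e.~on $I$.}
\end{equation*}
In particular, $\chi^*$ can be taken continuous on $(u_-,u_+)$.

By the Cauchy--Schwarz inequality, $|y_v(t)-F(t)y_v(u_+)|\le C\|v\|\,(F(t)(1-F(t)))^{1/2}$. Since $\gamma<1/2$, the map $v\mapsto y_v$ is continuous from $L^2$ into $\cW$. Thus, $pV\chi^*=b-y_{v^*}$ lies in $\cW$ and vanishes at $u_+$. Now let $v\to v^*$ in $L^2$ through continuous functions of $\bX$ that vanish for $U$ near the end points. Let $\chi=\zeta\chi^*$, where the continuous cut-off functions $0\le\zeta\le1$ have compact support in $(u_-,u_+)$ and equal 1 on intervals exhausting it. The resulting $\psi$ are admissible, $c_\psi\to b$ in $\cW$, and $\|\psi-\psi_{\bZ}\|\to\|\cA f^*\|=Q(f^*)^{1/2}$.
\EndProof}

\medskip

{\Beweis
{\bf Proof of Theorem \ref{theo projection}.}
{\it Step 1: the distance.} By separability, there are admissible $\psi^1,\psi^2,\ldots$ that are dense among the admissible functions for the norm $\|\psi\|+|c_\psi|_\omega$. Fix $\eta>0$ and define
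\begin{equation*}
\Psi_L(x,\bz)=\min\left\{\|\psi^l-\psi_{\bz}\|:~l\le L,~|x-c_{\psi^l}|_\omega<\eta\right\},\qquad\min\emptyset=\infty .
\end{equation*}
Proposition \ref{prop rounding} and \eqref{MLE linear} give $\dist(\widehat{\bmu},\cB_n)\le\Psi_L(b_n,\bZ_n)+C_0\eta+o_p(1)$. The function $\Psi_L$ is upper semi-continuous in $\bz$ and the $L$ norms $|x-c_{\psi^l}|_\omega$. Lemma \ref{lemma choice} and the portmanteau theorem therefore imply
\begin{equation*}
\limsup_{n\to\infty}\E\left[\dist(\widehat{\bmu},\cB_n)^2\wedge R\right]~\le~\E\left[(\Psi_L(b,\bZ)+C_0\eta)^2\wedge R\right].
\end{equation*}
As $L\to\infty$, $\Psi_L(b,\bZ)$ decreases to a limit of at most $Q(f^*)^{1/2}+\eta$, a.s., again by Lemma \ref{lemma choice}. Let $L\to\infty$ and then $\eta\to0$. By \eqref{f star}, the left-hand side is at most $\Delta$.

Set $\bx=\bpi^{\rm lb}-\widehat{\bmu}$. Since $V(\widehat{\mu}_i)/V(U_i)\to1$ uniformly in probability, $\|\bx\|_n\le(1+o_p(1))\dist(\widehat{\bmu},\cB_n)$. Hence, $\|\bx\|_n^2$ is tight, and each of its subsequential limits has mean at most $\Delta$.

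{\it Step 2: the direction.} Lemma \ref{lemma linear}, \eqref{isometry} and \eqref{MLE linear} give
\begin{equation*}
\langle\bx,(\cA\phi_k)^{(n)}\rangle_n=\xi_{k,n}+o_p(1),\qquad\text{ with }\quad\xi_{k,n}=G_n(\phi_k)-\bm(\phi_k)^\top\bZ_n\Rightarrow\xi_k .
\end{equation*}
The vectors $(\cA\phi_k)^{(n)}$, $k\le K$, are asymptotically orthonormal. With $f_{K,n}=\sum_{k\le K}\xi_{k,n}\phi_k$, we get
\begin{equation*}
\|\bx-(\cA f_{K,n})^{(n)}\|_n^2=\|\bx\|_n^2-\sum_{k\le K}\xi_{k,n}^2+o_p(1).
\end{equation*}
By Step 1, each subsequential limit of this non-negative quantity has mean at most $\sum_{k>K}\E[\xi_k^2]$. Thus,
\begin{equation}\label{representation}
\lim_{K\to\infty}\,\limsup_{n\to\infty}\,\p\left(\|\bpi^{\rm lb}-\widehat{\bmu}-(\cA f_{K,n})^{(n)}\|_n>\epsilon\right)=0\qquad\text{ for all $\epsilon>0$.}
\end{equation}
For fixed $K$, the entries of $(\cA f_{K,n})^{(n)}$ are uniformly $O_p(n^{-1/2}\log n)$. So \eqref{representation} implies $\max_i|\pi_i^{\rm lb}-U_i|=o_p(1)$.

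{\it Step 3: the loss.} We can now use the expansion in \eqref{loss bounds}. Together with \eqref{isometry}, \eqref{MLE linear} and \eqref{representation}, it gives under $\p$, jointly with $\bZ_n\Rightarrow\bZ$,
\begin{equation*}
D_n(\bpi^{\rm lb};\bz)=\|\bx+\psi^{(n)}_{\bZ_n-\bz}\|_n^2+o_p(1)~\Longrightarrow~(\bZ-\bz)^\top\cH(\bZ-\bz)+2(\bZ-\bz)^\top\bm(f^*)+Q(f^*).
\end{equation*}
Reweighting by \eqref{Lambda} shifts the mean of $\bZ$ to $\bz$ and does not affect the independent element $f^*$. This gives the claimed limit under $\p_{\bz}$. Its cross term has mean zero, so its mean is $q+1+\Delta$.
\EndProof}

\section{Forecast accuracy}
W\"uthrich \cite{W} ranked three given balance corrections. Our main result compares the projection \eqref{projection} with {\it all} locally balanced procedures. No regularity is required of the competitors, and they need not be based on a GLM.

\begin{theo}\label{theo main}
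Every locally balanced fitting procedure $\bpi$ satisfies
\begin{equation}\label{minimax}
\sup_{\bz\in\R^{q+1}}\cR(\bpi;\bz)~\ge~q+1+\Delta,
\end{equation}
and $\cR(\bpi^{\rm lb};\bz)=q+1+\Delta$ for every $\bz$. Moreover, with $\Theta$ from \eqref{Theta},
\begin{equation}\label{Delta bounds}
1-\frac{a}{\tau^2}~<~\Delta~\le~1-\frac{a}{\tau^2}+\Theta .
\end{equation}
\end{theo}

\medskip

{\bf Discussion of Theorem \ref{theo main}:}
\begin{itemize}
\item Local balance acts like infinitely many linear constraints, one for each $f_k$. The GLM already meets a fraction $a_k$ of constraint $k$. The rest is discounted by $1/(1+\lambda_k)$, because policies can be exchanged between neighboring cohorts. The term $k=0$ equals $1-a/\tau^2$ and belongs to the global constraint. It vanishes under the canonical link, but $\Delta$ never does.

\item The ratio $a/\tau^2$ does not depend on the dispersion $\varphi$, whereas $\Theta$ is proportional to $1/\varphi$. The constrained MLE has risk $q+1+(\tau^2-a)/a$; see \cite[Section 5]{W}. If $a<\tau^2$, then $(\tau^2-a)/a>1-a/\tau^2$. So, for sufficiently noisy data, the projection balances {\it every} cohort and is still more accurate than the constrained MLE, which balances only the total. This is possible because the projection leaves the GLM class.

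\item Consider a Poisson log-link model with unit exposures and $U$ uniform on $[u_-,u_+]$. Then $a=\tau^2$ and $\Theta=(u_+-u_-)^2/(3(u_++u_-))$. For claims frequencies between 5\% and 15\%, local balance costs at most $1/60$ of a parameter. The cost of isotonic recalibration in the same model diverges, by Theorem \ref{theo binning}.

\item Consider a Gaussian linear model with unit weights and one uniform covariate, and let the true prices span $\ell$ standard deviations of the response. The $f_k$ are cosines, and $\lambda_k=(k\pi/\ell)^2$ with $\pi=3.14\ldots$ We have $a_0=1$, $a_k=96/(k\pi)^4$ for odd $k$, and $a_k=0$ otherwise. Summing \eqref{Delta} gives
\begin{equation*}
\Delta=\frac{\ell\coth\ell-3}{2}+\frac{12}{\ell^2}-\frac{24\tanh(\ell/2)}{\ell^3}.
\end{equation*}
This behaves like $\ell^2/15$ for small $\ell$ and like $\ell/2$ for large $\ell$.

\item The supremum over $\bz$ in \eqref{minimax} is needed to exclude procedures that are tailored to $\bbeta^+$. The proof of \eqref{minimax} does not use (A3).
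\end{itemize}

\bigskip

{\Beweis
{\bf Proof of Theorem \ref{theo main}.}
The risk of $\bpi^{\rm lb}$ follows from Theorem \ref{theo projection}. The upper bound in \eqref{Delta bounds} follows from $a_0=a/\tau^2$ and \eqref{Theta}. The functions $V(U)f_k(U)$ are orthonormal for $\langle\cdot,\cdot\rangle$, and $a_k$ is the squared norm of the projection of $V(U)f_k(U)$ onto $\{\psi_{\bz}:\bz\in\R^{q+1}\}$. So $\sum_ka_k\le q+1$, which gives the strict lower bound in \eqref{Delta bounds}.

We turn to \eqref{minimax}. We may assume $\cR(\bpi;\bzero)<\infty$. Then $D_n(\bpi;\bzero)$ is $O_p(1)$ by Markov's inequality, and so is ${\cal E}_n(\bpi)$. Let $\bdelta$ be as in Lemma \ref{lemma linear}, and set
\begin{equation*}
\ell_n(\bz)=\|\bdelta-\psi_{\bz}^{(n)}\|_n^2 .
\end{equation*}
The $O_p(n^{1/4})$ indices with $|\pi_i-U_i|>n^{-1/8}$ contribute $o_p(1)$ to $\ell_n(\bz)$ and a non-negative amount to $D_n(\bpi;\bz)$. For the other indices we use the expansion in \eqref{loss bounds}. Hence, for every $\bz$,
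\begin{equation}\label{loss lower}
D_n(\bpi;\bz)\ge\ell_n(\bz)+o_p(1).
\end{equation}
Fix $K$. Lemma \ref{lemma linear}, \eqref{isometry} and Bessel's inequality give
\begin{equation}\label{Bessel}
\ell_n(\bz)\ge\sum_{k\le K}\left(G_n(\phi_k)-\bm(\phi_k)^\top\bz\right)^2+o_p(1).
\end{equation}
The function $\ell_n$ is a quadratic polynomial with tight coefficients. Along a subsequence, these coefficients converge in law, jointly with $\bZ_n$ and $(G_n(\phi_k))_{k\le K}$. The limit $\ell_\infty$ is a random polynomial with quadratic part $\bz^\top\cH\bz$. By \eqref{Bessel} and continuity in $\bz$, we have, a.s.,
\begin{equation}\label{Bessel limit}
\ell_\infty(\bz)\ge\sum_{k\le K}\left(\xi_k+\bm(\phi_k)^\top(\bZ-\bz)\right)^2\qquad\text{ for all $\bz$.}
\end{equation}
By \eqref{loss lower}, Le Cam's third lemma and monotone convergence, $\cR(\bpi;\bz)\ge\E[\Lambda_{\bz}\,\ell_\infty(\bz)]$.

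Now average over the prior $\bz\sim{\cal N}(\bzero,r\cH^{-1})$, and set $\alpha=r/(1+r)$. Let $\widetilde{\E}$ refer to the joint law that has density $\Lambda_{\bz}$ with respect to the product of the prior and the limit law. Under it, $\bz$ is ${\cal N}(\alpha\bZ,\alpha\cH^{-1})$-distributed, given all limit variables. The marginal density of the limit variables is a function of $\bZ$ only. So $(\xi_k)_{k\le K}$ keeps its centered law and stays independent of $\bZ$. Using \eqref{Bessel limit} at $\alpha\bZ$, we obtain
\begin{equation*}
\sup_{\bz}\cR(\bpi;\bz)~\ge~\widetilde{\E}\left[\ell_\infty(\bz)\right]~=~\alpha(q+1)+\widetilde{\E}\left[\ell_\infty(\alpha\bZ)\right]~\ge~\alpha(q+1)+\sum_{k\le K}\E[\xi_k^2].
\end{equation*}
Letting $r\to\infty$ and $K\to\infty$ proves \eqref{minimax}, by \eqref{f star}.
\EndProof}

\section{Risk sharing}
W\"uthrich \cite{W} observed that a balanced fitting procedure is also an ex-post risk sharing rule in the sense of Denuit--Dhaene \cite{DD}, with contributions $W_i\pi_i$. Local balance has a concrete meaning in this setting. The pool is split into self-financing sub-pools, and each sub-pool shares its claims in proportion to the exposures. Participants can verify their contributions from the claims of their own sub-pool, without reference to any model.

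Theorem \ref{theo main} says how close such a scheme can come to charging the unknown pure premiums. By \eqref{representation}, the optimal unit contributions are, up to an error that is small in $\|\cdot\|_n$,
\begin{equation}\label{sharing rule}
\widehat{\mu}_i~+~\frac{V(U_i)\,f(U_i)}{\sqrt{n}}~-~\frac{V(U_i)\,f'(U_i)}{\sqrt{n}}\,(Y_i-U_i),
\end{equation}
where $f=f_{K,n}$ for large $K$. We comment on this form:
\begin{itemize}
\item For constant $f$, formula \eqref{sharing rule} allocates the total deficit in proportion to the variances of the claims $W_iY_i$. This is the linear approximation of the CMRS rule that motivates the correction of Denuit et al.~\cite{DRW}. Local balance lets the proportionality factor vary with the price level.
\item The last term in \eqref{sharing rule} has no counterpart under global balance. A participant's own claim influences the sub-pool that he or she is assigned to. Its coefficient is of order $n^{-1/2}$ and can have either sign, so it should not be read as a credibility weight. Theorem \ref{theo binning} gives the cost of forming the sub-pools from a score alone.
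\item Diversification is retained for everybody. By Theorem \ref{theo projection}, the largest deviation of a contribution from its pure premium tends to zero.
\end{itemize}

\section{Conclusions}
We have determined the price of the local balance property in a GLM. Methods that cut a fitted score into intervals, including isotonic recalibration, pay at least order $n^{1/3}$ parameters. The best possible price is the finite constant $\Delta$ in \eqref{Delta}, and the projection \eqref{projection} of the MLE attains it. So the loss of the parametric rate is caused by the shape imposed on the cohorts. The requirement that they be self-financing costs only a constant.

Our results are asymptotic, they assume a correctly specified GLM, and they concern the policies in the learning sample. This is the relevant setting for renewals and for risk sharing. New business would still be priced by the MLE.

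We have not given an efficient algorithm for the combinatorial problem \eqref{projection}, and related exact problems are NP-hard; see Qiao \cite{Qiao}. The construction in Proposition \ref{prop rounding} suggests a fast approximation, but it uses the true model, and a plug-in version remains to be analyzed. A second open question is the price of balance on overlapping groups, as in the multi-calibration framework of Denuit et al.~\cite{DMT}.

\bigskip

\end{document}
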